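# Graph Subset Selection Based on G-optimal Design: Sharp Guarantees at the Exact Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-optimal graph sampling selects $M$ of $N$ nodes to minimize the largest error variance among $K$ spectral coefficients, under a regularization weight $\mu$. Li, Wei, Wang, Lin and Shim stated that this objective is $\alpha$-supermodular with $\alpha\ge\mu(2+\mu)/(1+\mu)^2$, which would bound the relative suboptimality of greedy search by $e^{-\alpha}$. We show that the statement is false, and prove a replacement that does not degenerate as $\mu\to0$. For every graph and every $M\ge K$, a deterministic polynomial-time method uses exactly $M$ nodes and attains at least a constant times $(M-K+1)/M$ of the optimal variance reduction. Spectral selection methods guarantee only about the square of this fraction. For fixed $\mu$ and $M=o(N)$, our relative suboptimality is at most $(K-1)/M+o(1)$. Unless P = NP, this cannot be improved at any integer limit of $M/K$. A second method returns one set that matches the worst-case optimal variance reduction for all $\mu$ at once, up to a subpolynomial factor.

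**Index Terms:** graph signal processing, G-optimal design, subset selection, barrier method.

## I. Introduction

A bandlimited signal on a graph can be estimated from noisy values at a few nodes, and the error depends on which nodes are observed. Optimal experimental design (OED) scores a sampling set by a function of the error covariance. The A-criterion uses its trace and the E-criterion its largest eigenvalue. The G-criterion of Li et al. [1] uses its largest diagonal entry, and so protects every frequency.

For the trace, greedy search has guarantees based on approximate supermodularity [2]–[4], and volume sampling gives the ratio $M/(M-K+1)$ when nodes may be repeated [10]. These results control an average over frequencies. Saturation methods [5], [6] control a maximum, but they exceed the budget. Spectral methods [7]–[9] respect the budget and control all directions. However, they convert a surplus of $s$ samples over the bandwidth into only about $s^2/(4K)$ effective samples when $s\ll K$. They are weakest at the low sampling rates that motivate [1].

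This paper shows that the G-criterion can retain the full surplus. Write $s=M-K+1$. Our contributions are as follows.

1. We disprove the main theorem of [1] and replace its greedy guarantee. Our method attains a fraction $\Omega(s/M)$ of the optimal variance reduction for every $\mu$. The fraction is $(1-o(1))s/M$ if $s=o(K)$, or if $\mu$ is fixed and $M=o(N)$ (Theorem 1).
2. For weak regularization, we construct a single set whose normalized variance reduction is at least $s/(N\mu+s)$ for all $\mu$, up to a factor $e^{O(\sqrt{\ln(eM/s)})}$ (Theorem 2).
3. We give matching examples and an NP-hardness result. In particular, no efficient method has a nontrivial guarantee slightly below $M=K$, unless P = NP (Theorem 3).

The proofs use several known tools. The upper barrier is that of Batson, Spielman and Srivastava [12], in a weighted form as in Youssef [13]. Running two barriers on different data follows [14], and higher-power barriers appear in [15]. Counting fractional coordinates at a vertex of a linear program is classical [16], as are the determinantal identities we use [7], [17]. Covering reductions for minimax sensing appear in [5]. The new steps are an additive lower bound on the variance reductions over a small pool of nodes, and a deflation procedure that frees part of the budget.

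Section II fixes notation. Sections III and IV present the two methods, Section V gives worst-case instances, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Graph Signal Processing

Consider a connected weighted undirected graph on $N$ nodes. Let $V\in\mathbb R^{N\times K}$ contain orthonormal eigenvectors for the $K$ smallest eigenvalues of its combinatorial Laplacian. The first column is $\mathbf 1/\sqrt N$. The rows $v_i^\top$ satisfy $\sum_i v_iv_i^\top=I$. Table I lists our notation. We write $A^+$ for the pseudoinverse, and running times count arithmetic operations with $V$ given.

**Table I. Notation**

| Description | Symbol |
|---|---|
| Rows of $V$ indexed by $S$ | $V_S$ |
| Information matrix | $A_S=V_S^\top V_S$ |
| Normalized error covariance | $Z_\mu(S)=\mu(A_S+\mu I)^{-1}$ |
| Variance reduction at frequency $k$ | $G_k(S)=1-Z_\mu(S)_{kk}$ |
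| Smallest variance reduction | $\Gamma_\mu(S)=\min_kG_k(S)$ |
| Surplus | $s=M-K+1$ |

### B. Problem Formulation

For $\mu>0$, the objective of [1] is
$$g(S)=\max\operatorname{diag}(A_S+\mu I)^{-1}=\frac{1-\Gamma_\mu(S)}{\mu}.$$
Let $g^*$ and $\Gamma_\mu^*$ be the optimal values over sets of $M$ distinct nodes. As in [1], performance is measured by the relative suboptimality
$$r(S)=\frac{g(S)-g^*}{g(\varnothing)-g^*}=1-\frac{\Gamma_\mu(S)}{\Gamma^*_\mu}.$$
Adding nodes never decreases $G_k$, so a smaller set can always be padded to size $M$.

The spectral theorem and the concavity of $x/(\mu+x)$ give
$$\frac{(A_S)_{kk}}{\mu+\|A_S\|}\le G_k(S)\le\frac{(A_S)_{kk}}{\mu+(A_S)_{kk}}.\tag{1}$$
Since $(A_S)_{11}=|S|/N$, every graph satisfies
$$\Gamma_\mu^*\le\frac{M}{N\mu+M}.\tag{2}$$

### C. Existing Guarantees Based on OED

The strongest general bounds we know for $g$ at the exact budget come from the E-criterion. Applied to uniform weights, the rounding of Lau, Wang and Zhou [9, Theorem 1.1] selects $M$ nodes, possibly repeated, with $A_S\succeq(s'/N)I$. Hence
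$$\Gamma_\mu(S)\ge\frac{s'}{N\mu+s'},\qquad s'=\big(\sqrt M-\sqrt{K-1}\big)^2=\frac{s^2}{(\sqrt M+\sqrt{K-1})^2}.\tag{3}$$
For spectral bounds without repetition, see [7], [8]. Our aim is to replace $s'$ by $s$, using distinct nodes.

## III. The Proposed Sampling Method

### A. Failure of Approximate Supermodularity

A function $g$ is $\alpha$-supermodular [2] if
$$g(S\cup\{i\})-g(S)\le\alpha\,[g(T\cup\{i\})-g(T)]$$
for all $S\subseteq T$ and $i\notin T$. Theorem 1 of [1] asserts this with $\alpha=\mu(2+\mu)/(1+\mu)^2$.

**Proposition 1.** *On the path with three nodes and $K=2$, the function $g$ is not $\alpha$-supermodular for any $\alpha>0$ and any $\mu>0$.*

*Proof.* The columns of $V$ are $(1,1,1)^\top/\sqrt3$ and $(1,0,-1)^\top/\sqrt2$. Thus $g(\{2\})=g(\varnothing)=1/\mu$. On the other hand, $g(\{1,2,3\})=1/(\mu+1)$ is smaller than $g(\{1,3\})=1/(\mu+2/3)$. ∎

The argument in [1] treats $\max\operatorname{diag}(-C)$ as $-\max\operatorname{diag}(C)$. Its monotonicity claim is correct.

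### B. Pooled G-optimal Design

Our method, pooled G-optimal design (PGOD), first builds a pool of nodes. On every subset of this pool, each $G_k$ is bounded below by an additive set function. A linear program then selects from the pool, at a rounding cost of at most one node per frequency.

We state the construction relative to nodes $H$ that have already been chosen, since Section IV needs this form.

**Proposition 2.** *Let $H$ be a set of nodes and $Z=Z_\mu(H)$. Let $Q$ be a set of $m\ge1$ frequencies with $\sum_{i\notin H}(Zv_i)_k^2\ge\beta>0$ for all $k\in Q$. Let $\sigma\ge1$ and $n\ge\max\{\sigma,25\sqrt{\sigma m}\}$ be integers, and put*
$$D=N\mu+\operatorname{tr}Z,\qquad\Lambda=\big(\sqrt D+\sqrt{(1+\mu)n}\big)^2.$$
*In deterministic time polynomial in $N$ and $n$, one can find a set $T$ of at most $m+\sigma-1$ nodes outside $H$ such that*
$$G_k(H\cup T)-G_k(H)\ge\Big(1-5\Big(\frac{\sigma m}{n^2}\Big)^{1/4}\Big)\frac{\beta\sigma}{\Lambda}\qquad\text{for all }k\in Q.$$

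*Proof.* See Appendix A. ∎

**Algorithm 1 (PGOD).** Take $H=\varnothing$, $m=K$ and $\sigma=s$, with $n$ as in Appendix B.

1. For each frequency that one node can reduce by at least $s/\Lambda$, select such a node.
2. For the other frequencies, build a weighted pool by the $n$ barrier steps of Appendix A.
3. Select the support of a vertex of the linear program (7), and pad to $M$ nodes.

### C. Performance Analysis of PGOD

**Theorem 1.** *Let $K\le M\le N$ and $\mu>0$, and put*
$$\rho=\frac{(1+\mu)\sqrt{sM}}{N\mu+M},\qquad c(\rho)=\max\Big\{\frac1{242},\,1-8\rho^{1/4}\Big\}.$$
*On every graph, PGOD finds $M$ distinct nodes in deterministic polynomial time such that*
$$\Gamma_\mu(S)\ge c(\rho)\,\frac{M-K+1}{N\mu+M},\qquad r(S)\le1-c(\rho)\,\frac{M-K+1}{M}.$$

*Proof.* See Appendix B. ∎

Note that $\rho\le\sqrt{s/M}$ and $\rho\le(1+1/\mu)M/N$. The first inequality gives $c(\rho)\to1$, uniformly in $\mu$, when $s=o(K)$. The second gives
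$$r(S)\le\frac{K-1}{M}+o(1)\qquad\text{for fixed }\mu\text{ and }M=o(N).\tag{4}$$

Table II compares the limits of the bounds in regime (4). It uses $\mu=0.01$, approximately the value chosen in [1].

**Table II. Limiting upper bounds on $r$**

| $M/K$ | Claimed in [1] | From (2) and (3) | Theorem 1 |
|---|---|---|---|
| 1.1 | 0.980 | 0.998 | 0.909 |
| 2 | 0.980 | 0.914 | 0.500 |
| 4 | 0.980 | 0.750 | 0.250 |

## IV. Sampling Under Weak Regularization

When $N\mu\ll K$, the denominator in Proposition 2 is governed by the number of unresolved directions. We can reduce that number by selecting a set $H$ first. This set must be well conditioned. It must also leave more spare nodes than there are frequencies still in need of a sample.

Suppose $V_H$ has independent rows, and let $W$ be the orthogonal projector onto $\ker V_H$. Define
$$d=\operatorname{tr}W=K-|H|,\qquad\tau=N+\operatorname{tr}A_H^+,\qquad\Delta=\sum_kW_{kk}(1-W_{kk}).$$
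Here $\tau$ measures conditioning, and $\Delta$ measures how far the kernel is from a coordinate subspace. If $\Delta$ is large, noticeably fewer than $d$ frequencies lie close to the kernel, which frees part of the budget.

For nodes with $w_i=\|Wv_i\|^2>0$, put $\zeta_i=Wv_i/\sqrt{w_i}$. Finally, let
$$\ell=\sqrt{\ln(eM/s)},\qquad\theta=e^{-\ell}/200,\qquad\varepsilon=\theta/40.$$

**Algorithm 2 (deflated G-optimal design, DGOD).** Start from $H=\varnothing$.

1. While $d>s$ and $\Delta<\theta d/4$, update $H$ as in Appendix C. Use a *single step* if $\sum_iw_i\|\zeta_i\|_4^4\le(1-\theta)d$, and a *batch step* otherwise.
2. Set $\eta=\varepsilon^2s/\tau$ and $Q=\{k:Z_\eta(H)_{kk}>1-\varepsilon\}$.
3. If $Q\neq\varnothing$, apply Proposition 2 with regularization $\eta$, $\sigma=d+s-|Q|$ and $n=100(d+s)$.
4. Pad to $M$ nodes.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every graph and $K\le M\le N$, DGOD finds in expected polynomial time one set $S$ of $M$ distinct nodes such that*
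$$\Gamma_\mu(S)\ge e^{-C\sqrt{\ln(eM/s)}}\;\frac{s}{N\mu+s}\qquad\text{for all }\mu>0.$$

*Proof.* See Appendix C. ∎

For example, take $M=K$ and $\mu=1/N$. Bound (3) gives $\Gamma_\mu=\Omega(1/K)$, while Theorem 2 gives $\Gamma_\mu\ge K^{-o(1)}$.

Goreinov, Tyrtyshnikov and Zamarashkin [11] conjectured that some $K$ rows always satisfy $A_S\succeq I/N$. This would imply $\Gamma_\mu(S)\ge1/(N\mu+1)$. Theorem 2 proves that consequence algorithmically, up to a factor $K^{o(1)}$. It does not prove the conjecture.

## V. Worst-Case Instances

**Theorem 3.**

*(a) For $K\ge2$ and $N\ge2K$, there is a graph on which*
$$\Gamma_\mu^*\le\frac{s+1}{(N-2K)\mu+s+1}\qquad\text{for all }K\le M\le N\text{ and }\mu>0.$$

*(b) Fix $\mu>0$, an integer $j\ge1$ and $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm using $M$ nodes guarantees $r\le1/j-\delta$ on all instances with $|M/K-j|\le\delta$ and $M\le\delta N$. The same holds for the guarantee $r<1$ on instances with $K-K^\delta\le M<K$ and $\Gamma^*_\mu>0$.*

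*Proof.* See Appendix D. ∎

By (a), Theorem 2 is optimal up to its subpolynomial factor whenever $K\le N/4$. By (b), the bound (4) is optimal at every integer limit of $M/K$, including the last two rows of Table II. Part (b) also shows that the guarantee claimed in [1] cannot be restored for all budgets by changing the algorithm.

## VI. Conclusion

The G-optimal objective is not approximately supermodular. It nevertheless admits a guarantee at the exact budget as soon as that budget reaches the bandwidth. The attainable variance reduction is linear in the surplus $M-K+1$, whereas spectral bounds are quadratic.

The improvements are asymptotic, our constants are conservative, and both methods need the eigenvectors. We have not removed the subpolynomial loss in Theorem 2, nor determined the best approximation ratio at noninteger $M/K$.

## Appendix A. Proof of Proposition 2

We first prove a balancing lemma.

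**Lemma 1.** *Let $\sigma\ge1$, $\nu=\sqrt{\sigma m}$ and $n\ge25\nu$. In each of $n$ rounds we are given a finitely supported random vector $\xi\in[0,\sigma]^m$ with $\mathbb E\xi_k=1$ for all $k$. Its law may depend on earlier choices. We can choose one outcome per round so that every coordinate of their sum is at least $n-5\sqrt{n\nu}$.*

*Proof.* Put $z_0=2\sqrt{n\nu}\ge10\nu$ and $\delta=1-6\nu/z_0\in(0,1)$. Start with $z_k=z_0$, and update $z_k\leftarrow z_k-\delta+\xi_k$ in each round. We maintain
$$z_k>0,\qquad\sum_kz_k^{-2}\le m/z_0^2.\tag{5}$$

Condition (5) gives $z_k\ge10$, so $t_k=z_k-\delta\ge0.9z_k$. Define
$$\omega_k=\frac{t_k^{-3}}{\sum_lt_l^{-3}},\qquad q_k=\min\{\sigma\omega_k,2\},\qquad h=\sum_k\omega_k\xi_k,\qquad f=\frac32\sum_k\frac{q_k\xi_k}{t_k}.$$
We have $\mathbb Eh=1$ and $\sum_kq_k^2\le2\sigma$. By Cauchy–Schwarz,
$$2\,\mathbb Ef\le\frac{3\sqrt{2\sigma m}}{0.9z_0}\le1-\delta.$$
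Choose an outcome with $h-2f\ge\delta$.

Let $\lambda=\min\{1,2/h\}$ and $\xi'=\lambda\xi$. Then $\omega_k\xi_k'\le q_k$, so
$$\sum_k\omega_k\Big(\xi_k'-\frac{3\xi_k'^2}{2t_k}\Big)\ge\lambda(h-f)\ge\delta.$$
The last inequality is clear if $\lambda=1$. If $\lambda=2/h$, it follows from $f\le h/2$.

For $x\ge0$ we have $(t+x)^{-2}\le t^{-2}-2xt^{-3}+3x^2t^{-4}$. Therefore
$$\sum_k(t_k+\xi_k)^{-2}\le\sum_k(t_k+\xi'_k)^{-2}\le\sum_k\big(t_k^{-2}-2\delta t_k^{-3}\big)\le\sum_kz_k^{-2},$$
where the last step uses convexity. Thus (5) persists. After $n$ rounds, each coordinate sum exceeds $n\delta-z_0=n-5\sqrt{n\nu}$. ∎

*Proof of Proposition 2.* All node indices lie outside $H$. Put
$$a_{ik}=(Zv_i)_k,\qquad p_{ik}=\frac{a_{ik}^2}{\sum_ja_{jk}^2},\qquad B=\mu I+V_{H^c}ZV_{H^c}^\top.$$
Then $a_{ik}^2\ge\beta p_{ik}$, $\|B\|\le1+\mu$ and $\operatorname{tr}B\le D$. Woodbury's identity gives
$$G_k(H\cup T)-G_k(H)=a_{Tk}^\top(B_{TT})^{-1}a_{Tk},\qquad a_{Tk}=(a_{ik})_{i\in T}.\tag{6}$$

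**i. Frequencies served by one node.** If $p_{ik}/B_{ii}\ge\sigma/\Lambda$ for some $i$, select one such node. By (6) and monotonicity, frequency $k$ is settled. Let $m'$ frequencies remain. If $m'=0$ we are done. Otherwise it suffices to serve them with $m'+\sigma-1$ nodes.

**ii. The pool.** Let $b_i$ be the columns of $B^{1/2}$. Their Gram matrix is $B$, and $\sum_ib_ib_i^\top=B$. Put
$$u_0=\sqrt{D/\Lambda},\qquad\gamma=\sqrt{(1+\mu)/(n\Lambda)}.$$
Then $u_0+n\gamma=1$ and $D/u_0+(1+\mu)/\gamma=\Lambda$.

Starting from $X=0$ and $u=u_0$, we maintain
$$0\preceq X\prec uI,\qquad\operatorname{tr}B(uI-X)^{-1}\le D/u_0.$$
In each of $n$ rounds, set $R=((u+\gamma)I-X)^{-1}$ and
$$U_i=b_i^\top Rb_i+\frac{b_i^\top RBRb_i}{\gamma\operatorname{tr}(BR^2)}.$$
Since $R\succeq I$, we have $U_i\ge B_{ii}$. Since $\operatorname{tr}(BRBR)\le(1+\mu)\operatorname{tr}(BR^2)$, we have $\sum_iU_i\le\Lambda$. Increase all $U_i$ by a common factor so that their sum is $\Lambda$.

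For any $i$, the update $X\leftarrow X+b_ib_i^\top/U_i$, $u\leftarrow u+\gamma$ preserves both conditions. Indeed, $U_i>b_i^\top Rb_i$ keeps $X$ below the barrier. By Sherman–Morrison, the new potential is at most
$$\operatorname{tr}B(R+\gamma R^2)\le\operatorname{tr}B(uI-X)^{-1},$$
with the old $u$ and $X$ on the right.

Give node $i$ probability $U_i/\Lambda$, and set $\xi_k=\Lambda p_{ik}/U_i$. For each remaining frequency, $\mathbb E\xi_k=1$ and $0\le\xi_k\le\sigma$. Choose the nodes by Lemma 1. We obtain nodes $i_1,\dots,i_n$ and weights $y_t$, where $y_t$ is the value of $1/U_{i_t}$ in round $t$, such that
$$\sum_ty_tb_{i_t}b_{i_t}^\top\preceq I,\qquad\sum_ty_tp_{i_tk}\ge\frac{\kappa n}{\Lambda},\qquad\kappa=1-5\Big(\frac{\sigma m}{n^2}\Big)^{1/4}.$$

Take any set $J$ of rounds, and let $T=\{i_t:t\in J\}$. Let $Y$ be the diagonal matrix of the total weights that these rounds give to the nodes of $T$. The first inequality above yields $Y^{1/2}B_{TT}Y^{1/2}\preceq I$, so $(B_{TT})^{-1}\succeq Y$. By (6), we get the additive bound
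$$G_k(H\cup T)-G_k(H)\ge\beta\sum_{t\in J}y_tp_{i_tk}.$$

**iii. Rounding.** Consider the linear program
$$\min\sum_tx_t\quad\text{s.t.}\quad x\in[0,1]^n,\qquad\sum_tx_ty_tp_{i_tk}\ge\frac{\kappa\sigma}{\Lambda}\ \text{ for each remaining }k.\tag{7}$$
The point $x_t=\sigma/n$ is feasible. Move from it to a vertex without increasing the objective, which takes only Gaussian elimination.

This vertex has at most $m'$ fractional coordinates. If it has any, at most $\sigma-1$ coordinates equal one. If it has none, its support has size at most $\sigma$. In both cases the support $J$ has size at most $m'+\sigma-1$. The additive bound for $J$ finishes the proof. ∎

## Appendix B. Proof of Theorem 1

Apply Proposition 2 with $H=\varnothing$, $m=K$, $\sigma=s$ and $\beta=1$. It uses at most $K+s-1=M$ nodes. Put $E=N\mu+M$, so that $D\le E$ and $(1+\mu)M\le E$.

First take $n=100M$. Then $5(sK/n^2)^{1/4}\le1/2$ and $\Lambda\le121E$. Hence $\Gamma_\mu(S)\ge s/(242E)$.

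If $\rho^{1/4}<1/8$, also run the method with $n=\lceil\sqrt{sM/\rho}\,\rceil\ge64\sqrt{sM}$. This $n$ is polynomially bounded because $\rho\ge1/N$. We have $(sK/n^2)^{1/4}\le\rho^{1/4}$ and $(1+\mu)n\le2\sqrt\rho\,E$. Therefore
$$\Gamma_\mu(S)\ge\frac{1-5\rho^{1/4}}{(1+\sqrt2\rho^{1/4})^2}\cdot\frac sE\ge(1-8\rho^{1/4})\frac sE.$$
Return the better set. The bound on $r$ follows from (2). ∎

## Appendix C. Proof of Theorem 2

Put $\tau_i=1+v_i^\top A_H^+v_i$. We can write
$$v_i=Wv_i+V_H^\top x_i,\qquad\|x_i\|^2=\tau_i-1.$$
Orthonormality of the columns of $V$ gives
$$\sum_i\tau_i=\tau,\qquad\sum_iw_i\zeta_i\zeta_i^\top=W,\qquad\sum_iw_i=d.$$
Primes denote quantities after a step.

**Lemma 2 (single step).** *Suppose $\Delta<\theta d/4$ and $\sum_iw_i\|\zeta_i\|_4^4\le(1-\theta)d$. Some node with $w_i>0$ can be added to $H$ so that*
$$0\le\frac{\tau'-\tau}{\tau}\le\frac{2(\Delta'-\Delta)}{\theta d}.$$

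*Proof.* Adding node $i$ gives $W'=W-\zeta_i\zeta_i^\top$. Block inversion of the row Gram matrix gives $\tau'=\tau+\tau_i/w_i$.

Choose $i$ with probability $w_i/d$. Then $\mathbb E(\tau'-\tau)\le\tau/d$. Using $\Delta=d-\sum_kW_{kk}^2$, we also get
$$\mathbb E(\Delta'-\Delta)=1-\frac{2\Delta}{d}-\mathbb E\|\zeta_i\|_4^4\ge\frac\theta2.$$
So some node satisfies the claim, and we find it by checking all nodes. ∎

**Lemma 3 (batch step).** *Suppose $\Delta<\theta d/4$ and $\sum_iw_i\|\zeta_i\|_4^4>(1-\theta)d$. In expected polynomial time one can find a set $H'$ with independent rows, not necessarily containing $H$, such that $d'\le200\theta d$ and $\tau'\le197\tau$.*

*Proof.* **i. Representatives.** Assign each node with $w_i>0$ to a class $k$ that maximizes $\zeta_{ik}^2$. Put $\chi_i=1-\max_k\zeta_{ik}^2$. Since $\chi_i\le1-\|\zeta_i\|_4^4$, we have $\sum_iw_i\chi_i\le\theta d$.

Let $\pi_k$ be the sum of $w_i\zeta_{ik}^2$ over class $k$. Then $\pi_k\le W_{kk}\le1$ and $\sum_k(W_{kk}-\pi_k)\le\theta d$. If $\pi_k<1/2$, then
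$$\pi_k\le2\pi_k(1-\pi_k)\le2W_{kk}(1-W_{kk})+2(W_{kk}-\pi_k).$$
These values therefore sum to at most $2.5\theta d$. Hence at least $(1-4\theta)d$ classes have $\pi_k\ge1/2$.

From each such class, choose the node minimizing $\chi_i/(\theta d)+\tau_i/(w_i\tau)$. Call the resulting set $T$. Each minimum is at most the $w_i$-weighted mean over its class, and each of these classes has weight at least $1/2$. Summing gives
$$|T|\ge(1-4\theta)d,\qquad\sum_{i\in T}\chi_i\le4\theta d,\qquad\sum_{i\in T}\frac{\tau_i}{w_i}\le4\tau.$$

**ii. An approximate right inverse.** Let $J=H\cup T$, and let $Y$ have rows $\zeta_i^\top$ for $i\in T$. Each row is within squared distance $2\chi_i$ of a signed coordinate vector, and these coordinates are distinct. So $Y$ is within squared Frobenius distance $8\theta d$ of a matrix with orthonormal rows. Consequently at most $32\theta d$ of its $|T|$ singular values are below $1/2$.

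Let $\Pi$ project onto the left singular vectors of the other singular values. Let $Y^\sharp$ be the corresponding truncated pseudoinverse. Then $YY^\sharp=\Pi$ and $\|Y^\sharp\|\le2$. Also $V_HY^\sharp=0$ and $YV_H^+=0$.

For $h\in\mathbb R^J$, define the linear maps
$$(Fh)_i=\frac{h_i-x_i^\top h_H}{\sqrt{w_i}}\quad(i\in T),\qquad Xh=V_H^+h_H+Y^\sharp Fh.$$
We have $FV_J=Y$ and $\|F\|_F^2\le4\tau$. The two terms of $X$ have orthogonal ranges, so $\|X\|_F^2\le17\tau$.

If $(I-\Pi)Fh=0$, then $V_HXh=h_H$ and $FV_JXh=Fh$. Together these imply $V_JXh=h$. Let $P$ project onto this subspace of $\mathbb R^J$, whose codimension is at most $32\theta d$. With $t=\theta d/\tau$, the ridge regression identity gives
$$t\operatorname{tr}(tI+V_JV_J^\top)^{-1}=\min_{X_0}\big(\|I-V_JX_0\|_F^2+t\|X_0\|_F^2\big)\le49\theta d,\tag{8}$$
where we took $X_0=XP$.

**iii. Thinning.** Let $f(t)=\det(tI+V_JV_J^\top)$. Draw $H'\subseteq J$ with probability
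$$t^{|J|-|H'|}\det(V_{H'}V_{H'}^\top)/f(t).$$
This is a determinantal distribution and can be sampled in polynomial time [17]. It is supported on sets with independent rows. Differentiating the principal minor expansion of $f$ gives $\mathbb E(|J|-|H'|)=tf'(t)/f(t)$.

By the cofactor formula,
$$\det(V_{H'}V_{H'}^\top)\operatorname{tr}A_{H'}^+=\sum_{i\in H'}\det(V_{H'\setminus i}V_{H'\setminus i}^\top).$$
Each $R\subseteq J$ occurs as $H'\setminus i$ at most $|J|-|R|$ times. Hence $\mathbb E\operatorname{tr}A_{H'}^+\le f'(t)/f(t)$.

The left side of (8) equals $tf'(t)/f(t)$. By Markov's inequality, with probability at least $1/2$,
$$|J|-|H'|+t\operatorname{tr}A_{H'}^+\le196\theta d.$$
Resample until this holds. Then $d'\le d-|T|+196\theta d\le200\theta d$ and $\tau'\le N+196\tau\le197\tau$. ∎

*Proof of Theorem 2.* **i. Conditioning.** Each step decreases $d$, so the loop has at most $K$ steps. A batch step requires $d>s$ and multiplies $d$ by at most $e^{-\ell}$. Since $\ln(K/s)\le\ell^2$, there are at most $\ell+1$ batch steps.

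Consider a run of single steps ending in a state $(d_e,\Delta_e)$ that still satisfies the loop condition. By Lemma 2, the relative increments of $\tau$ over the run sum to at most $2\Delta_e/(\theta d_e)\le1/2$. So the run multiplies $\tau$ by at most $\sqrt e$. A single step that ends the loop multiplies $\tau$ by at most $1+2/\theta$, since $\Delta'\le d$. Thus at termination
$$\tau\le N\,197^{\ell+1}e^{(\ell+2)/2}(1+2/\theta)=Ne^{O(\ell)}.\tag{9}$$

**ii. Spare budget.** We have $Z_\eta(H)\preceq W+\eta A_H^+$. So each $k\in Q$ satisfies $W_{kk}>1-2\varepsilon$ or $\eta(A_H^+)_{kk}>\varepsilon$. Therefore
$$|Q|\le\frac{d-\Delta}{(1-2\varepsilon)^2}+\frac{\eta\tau}{\varepsilon}\le d-\Delta+5\varepsilon d+\varepsilon s.$$
At termination, either $d\le s$ or $\Delta\ge10\varepsilon d$. In both cases
$$\sigma=d+s-|Q|\ge\varepsilon(d+s).$$
Moreover, $|H|+|Q|+\sigma-1=M$, so Step 3 respects the budget.

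**iii. The remaining frequencies.** Write $Z=Z_\eta(H)$, and note that $\eta\le1$ and $ZA_HZ=\eta(Z-Z^2)$. For $k\in Q$,
$$\sum_{i\notin H}(Zv_i)_k^2=(Z^2)_{kk}-\eta(Z-Z^2)_{kk}\ge2Z_{kk}^2-Z_{kk}\ge\frac38.$$
Also $D=N\eta+\operatorname{tr}Z\le d+\eta\tau\le d+s$. With $n=100(d+s)$, we get $\Lambda\le230(d+s)$ and $5(\sigma|Q|/n^2)^{1/4}\le1/2$.

Proposition 2 therefore reduces every frequency in $Q$ by at least $\varepsilon/1300$. Frequencies outside $Q$ already have reduction at least $\varepsilon$. Thus $\Gamma_\eta(S)\ge\varepsilon/1300$.

Finally, for $x\ge0$,
$$\frac{x}{\mu+x}\ge\min\Big\{1,\frac\eta\mu\Big\}\frac{x}{\eta+x}.$$
Applying this to $A_S$ gives $\Gamma_\mu(S)\ge\min\{1,\eta/\mu\}\,\varepsilon/1300$ for every $\mu$. We have $\varepsilon=e^{-O(\ell)}$, and (9) gives $\eta\ge e^{-O(\ell)}s/N$. The theorem follows. ∎

## Appendix D. Proof of Theorem 3

Any orthonormal vectors $u_1=\mathbf 1/\sqrt N,u_2,\dots,u_K$ can serve as the columns of $V$. Indeed, put
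$$L=I-u_1u_1^\top-\sum_{k=2}^K\frac{u_ku_k^\top}{kN}.$$
Its row sums vanish and its off-diagonal entries are at most $-1/(2N)$. So $L$ is the Laplacian of a connected graph. Its $K$ smallest eigenvalues are simple, with eigenvectors $u_1,\dots,u_K$.

Call a unit vector *balanced* on a set of even size if it is supported there, has entries of equal magnitude, and sums to zero.

**(a)** Take $u_2,\dots,u_{K-1}$ balanced on disjoint pairs of nodes. Take $u_K$ balanced on a largest even set of the remaining nodes, of size $N'\ge N-2K$.

A sampling set that misses a pair has $\Gamma_\mu=0$. Any other set of size $M$ has at most $M-K+2=s+1$ nodes in the support of $u_K$. Then $(A_S)_{KK}\le(s+1)/N'$, and (1) gives the claim.

**(b)** We reduce from Vertex Cover with $n_0$ vertices, $e_0$ edges and budget $b\le\min\{n_0,e_0\}$. All $o(1)$ terms refer to growing instance size. Put $P=(n_0+e_0+1)^{\lceil2/\delta\rceil}$, and let $h$ be a power of two in $[P^3,2P^3)$.

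Create a group of $h$ nodes for each vertex, and $P$ padding groups of $2jh$ nodes each. Define the nonconstant eigenvectors as follows.

- Assign distinct nonconstant rows of the Sylvester–Hadamard matrix of order $h$ to the edges. The vector of an edge equals its row divided by $\sqrt{2h}$ on each of its two endpoint groups, and vanishes elsewhere.
- Each padding group carries one balanced vector.

These vectors are orthonormal and orthogonal to $\mathbf 1$. The resulting Laplacian is rational and has polynomial size. We have
$$N=h(n_0+2jP),\qquad K=1+e_0+P,$$
and we set $M=b+jP$. Then $M/K\to j$ and $M/N\to0$.

Suppose a vertex cover of size $b$ exists. Select one node from the group of each cover vertex, and $j$ nodes from each padding group. Every diagonal entry of $A_S$, including $M/N$, is at least $(1-o(1))/(2h)$. Also $\|A_S\|\le\operatorname{tr}A_S\le MK/h=o(1)$. By (1),
$$\Gamma_\mu^*\ge\frac{1-o(1)}{2h\mu}.$$

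Now let $S$ be any set of $M$ nodes with $r(S)\le1/j-\delta$. For large instances, (1) gives
$$(A_S)_{kk}\ge\mu\Gamma_\mu(S)>\frac{j-1}{2jh}\qquad\text{for all }k.$$
So $S$ contains at least $j$ nodes of every padding group, and it meets the support of every edge vector. Its at most $b$ nodes in vertex groups therefore identify a vertex cover. An algorithm with the stated guarantee would decide Vertex Cover, since we can check whether its output yields a cover of size at most $b$.

For $j=1$, the same conclusion follows from $r(S)<1$ alone. In that case $1\le K-M\le1+e_0\le K^\delta$. ∎
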